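\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\bX}{{\bf X}}
\newcommand{\bV}{{\bf V}}
\newcommand{\bF}{{\bf F}}
\newcommand{\bP}{{\bf P}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cG}{{\cal G}}
\newcommand{\Rsp}{R_{sp}}
\begin{document}

\title{Secret Key Generation on Binary Markov Trees with Exponentially Many Terminals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ye and Narayan showed that a fixed number of terminals, connected in a
tree by virtual binary symmetric channels, attain the secret key
capacity by announcing syndromes of a single linear code. We let the
number of terminals grow as $2^{n\beta}$ with the observation length
$n$, all the channels having the same crossover probability $p$. The
capacity then depends on the shape of the tree. Let $\Rsp(\beta)$ be the
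rate at which the sphere packing exponent equals $\beta$. For a star,
the capacity is $\Rsp(\beta)$ whenever this exceeds the critical rate of
the channel, and it is positive if and only if
$\beta<-\frac14\log(4p(1-p))$. No interactive protocol improves on the
linear construction in either respect. For a chain, and for every tree
of bounded degree, the capacity is $\Rsp(\beta)+\beta$ when $\beta$ is
below an explicit threshold depending on $p$ and the degree. This larger
rate is approached with perfect secrecy by a randomized interactive
protocol whose messages are exponentially long.
\end{abstract}

\section{Introduction}
Terminals that observe correlated signals can convert them into a common
secret key (SK) by communicating in public \cite{Mau93,AhlCsi93}. For any
fixed number $d$ of terminals, the largest key rate was determined in
\cite{CsiNar04}. When the signals form a Markov chain on a tree, this
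SK-capacity is the smallest mutual information across an edge. (See
\cite{PatBha26} for recent results on Markov random fields.) In
particular, if the signals are uniform bits and every edge is a virtual
binary symmetric channel with crossover probability $p$, written
BSC($p$), then
\begin{equation}
C_{SK}=1-h_b(p), \label{fixed}
\end{equation}
where $h_b$ is the binary entropy function. Neither the size nor the
shape of the tree enters (\ref{fixed}).

A construction attaining (\ref{fixed}) was given by Ye and Narayan, for
chains in \cite[Model 3]{YeNar05} and for trees in \cite{YeNar12}. It uses
Wyner's method of Slepian-Wolf (SW) data compression \cite{Wyn74}, with
the same linear code on every edge. The key is exactly uniform and exactly
independent of the communication, and the terminals disagree precisely
when the code fails on some edge. The size of the network that can be
served is thus tied to the error probability of a channel code. This
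raises two questions. How many terminals can share a key from $n$
observations each, and at what rate? And is a channel code the best means
of serving them?

We study these questions for $d=2^{n\beta+o(n)}$ terminals, allowing
unrestricted interaction and private randomization. Let $\Rsp(\beta)$
denote the rate at which the sphere packing exponent of the BSC($p$)
equals $\beta$. Our results concern two models.

\noindent (i) For a {\it star},
\begin{equation}
C_{SK}=\Rsp(\beta) \label{star}
\end{equation}
whenever the right side exceeds the critical rate of the channel.
Moreover, $C_{SK}>0$ if and only if $\beta<-\frac14\log(4p(1-p))$. The
linear construction is optimal in both respects.

\noindent (ii) For a {\it chain}, and for any tree of bounded degree,
\begin{equation}
C_{SK}=\Rsp(\beta)+\beta \label{chain}
\end{equation}
for all $\beta$ below an explicit positive threshold that depends on $p$
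and the degree. The linear construction cannot reach this rate with any
code.

The term $\beta$ in (\ref{chain}) can be understood as follows. Among
$2^{n\beta}$ edges there is one whose noise is so heavy that it can
carry only about $n\Rsp(\beta)$ secret bits. An eavesdropper who knew
which edge this was would have no more uncertainty than that about the
key. In a chain, the terminals can conceal the location of the worst edge,
and the key gains the $\log d\cong n\beta$ bits needed to name it. In a
star they cannot profit in this way. All the edges there share one
observation of $n$ bits, so that almost every leaf must transmit messages
that say almost nothing about it.

To our knowledge, SK-capacity has not previously been determined for this
model with growing $d$. Error exponents for two terminals with one-way
communication are studied in \cite{ChoTan15}, and refined asymptotics for
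a fixed number of terminals in \cite{HayTya16,TyaWat17}. Stars and chains
with many terminals are compared in \cite{Mos06}, for agreement without
communication or secrecy. A number of users that grows with the
blocklength is considered for multiple access channels in \cite{CheGuo17}.

Several of our tools have earlier origins. Incremental hashing with
acknowledgments is used in \cite{HayTya16,TyaWat17}; the acknowledgments
are public there, whereas ours must be hidden. Placing genuine data among
decoys is the idea of the fuzzy vault \cite{JueSud06}, and our bound on
leakage is a soft covering estimate in the manner of \cite{Wyn75,HouKra14}.
Our converses combine a change of measure, as in \cite{TyaWat15}, and the
two-codeword argument of \cite{SGB67}, with a bound on how many branches of
a tree can be informative about one terminal (Lemma 3).

\section{Preliminaries}
Logarithms are to base 2, $|\bz|$ is the Hamming weight of $\bz$, and
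$a^+=\max\{a,0\}$. Fix $0<p<\frac12$. The terminals $1,\dots,d$ are the
vertices of a tree rooted at terminal $1$. Terminal $u$ observes
$\bX_u\in\{0,1\}^n$. The random variable (rv) $\bX_1$ is uniform, and if
$u$ is a child of $v$, then
\[
\bX_u=\bX_v\oplus\bV_u .
\]
The noise sequences $\bV_u$ are independent of each other and of $\bX_1$,
and have i.i.d. components equal to $1$ with probability $p$. We write
$W(\by|\bx)$ for the transition probability of $n$ uses of the BSC($p$).
One tree is given for each $n$, and
\[
\frac1n\log d\rightarrow\beta>0 .
\]

The public communication $\bF=(F_1,F_2,\dots)$ is a finite sequence of
finite-valued transmissions, made by the terminals in a prescribed order.
Each terminal $u$ then forms a key $K_u$ with values in a set $\cK$.
Private randomization is allowed. Thus $F_j$ is drawn by its sender
$i(j)$ from a probability mass function (pmf)
$\kappa_j(\cdot|\bX_{i(j)},F^{j-1})$, and $K_u$ from a pmf
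$\psi_u(\cdot|\bX_u,\bF)$. No generality is lost by using fresh randomness
for each draw, since a terminal can resample its earlier randomness given
its observation and the transmissions so far.

As in \cite{YeNar05}, a $\cK$-valued rv $K_{\cal S}$ is an
{\it $\varepsilon$-SK} if

$\bullet$ $\Pr(K_1=\cdots=K_d=K_{\cal S})\geq1-\varepsilon$;

$\bullet$ $\frac1nI(K_{\cal S}\wedge\bF)\leq\varepsilon$;

$\bullet$ $\frac1nH(K_{\cal S})\geq\frac1n\log|\cK|-\varepsilon$.

{\bf Definition 1}: For the given sequence of trees, a rate $R$ is
{\it achievable} if there are $\varepsilon_n$-SKs with
$\varepsilon_n\rightarrow0$ and $\frac1n\log|\cK|\rightarrow R$. The
supremum of such rates is the {\it SK-capacity} $C_{SK}$. The rate is
{\it achievable with perfect secrecy} if, for some $\eta>0$ and all large
$n$, we can also have
\begin{gather*}
\Pr(K_1=\cdots=K_d)>1-2^{-n\eta},\\
I(K_1\wedge\bF)=0,\qquad H(K_1)=\log|\cK| .
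\end{gather*}

Our upper bounds apply to the first notion, and our constructions meet
the second.

Let $D(\cdot\|\cdot)$ denote binary divergence, and put
\[
B=D(\tfrac12\|p)=-\tfrac12\log(4p(1-p)).
\]
For $0\leq t\leq B$, define $\alpha(t)\in[p,\frac12]$ and $\Rsp(t)$ by
\[
D(\alpha(t)\|p)=t,\qquad \Rsp(t)=1-h_b(\alpha(t)).
\]
Define $\beta_{cr}$ by $\alpha(\beta_{cr})=\sqrt p/(\sqrt p+\sqrt{1-p})$.
Then $\Rsp(\beta_{cr})$ is the critical rate of the BSC($p$). We use the
following classical facts about codes.

{\bf Lemma 1} \cite{Eli55,Gal68,Plo60}:
(a) For $0<t\leq\beta_{cr}$, there are binary linear codes with rates
tending to $\Rsp(t)$ whose maximum likelihood error probability on the
BSC($p$) is at most $2^{-nt+o(n)}$.

(b) For $0<\delta<\frac12$ and $0<R<1-h_b(\delta)$, there are binary
linear codes with rates tending to $R$ and minimum distance at least
$n\delta$. By the union bound, their error probability is at most
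$2^{-n(\delta B-R)+o(n)}$.

(c) For $0<\delta<\frac12$, a binary code of length $n$ with minimum
distance exceeding $n\delta$ has at most $2^{n(1-2\delta)+o(n)}$ words.

\section{Main Results}
We begin with an upper bound that holds for all trees.

{\bf Theorem 1}: Suppose that for each $n$ there is a set $A$ of terminals
having $N$ children in all, where $\frac1n\log N\rightarrow\nu>0$ and
$N/|A|\geq2^{n\gamma-o(n)}$ for some $\gamma\geq0$. Then
\[
C_{SK}\leq\Rsp(t)+(t-\gamma)^+,\qquad 0\leq t\leq\min\{\nu,B\}.
\]

If $A$ consists of all the terminals that have children, we may take
$\nu=\beta$ and $\gamma=0$. Hence, for every sequence of trees with
$\beta\leq B$,
\begin{equation}
C_{SK}\leq\Rsp(\beta)+\beta. \label{all}
\end{equation}

\noindent{\bf MODEL A:} {\it The tree is a star: terminals $2,\dots,d$ are
all children of terminal $1$.}

We recall the construction of \cite{YeNar05,YeNar12}, stating it for an
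arbitrary tree.

\noindent{\it (i) SW data compression}: The terminals agree on a linear
code with parity check matrix $\bP$, and on a standard array for it. Each
terminal $u$ announces $\bP\bX_u^t$. This discloses the syndrome of every
noise sequence, which is then estimated by its coset leader. Terminal $u$
estimates $\bX_1$ by adding to $\bX_u$ the estimated noise sequences on
its path to the root.

\noindent{\it (ii) SK construction}: Each terminal takes as its key the
column of the standard array that contains its estimate of $\bX_1$.

\noindent{\it (iii) SK criteria}: On a star, this construction is optimal
in the following two senses.

{\bf Theorem 2}: For Model A:

(a) if $\beta<\beta_{cr}$, then $C_{SK}=\Rsp(\beta)$, and the construction
achieves rates arbitrarily close to $C_{SK}$ with perfect secrecy;

(b) if $\beta<B/2$, the construction achieves a positive rate with perfect
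secrecy, while if $\beta\geq B/2$, then $C_{SK}=0$.

{\it Remark}: If the code has error probability $P_e$, the keys of this
construction agree with probability exactly $(1-P_e)^{d-1}$ on every tree.
Indeed, a decoding error nearest to the root shifts some estimate of
$\bX_1$ by a nonzero codeword, and so changes its column. By Theorem 2,
for $\beta<\beta_{cr}$ the best rate of the construction is therefore
$\Rsp(\beta)$ on every sequence of trees. Together with (\ref{all}), this
gives
\[
\Rsp(\beta)\leq C_{SK}\leq\Rsp(\beta)+\beta .
\]
The star attains the lower end. The next model attains the upper end when
$\beta$ is small enough.

\noindent{\bf MODEL B:} {\it Every terminal has at most $c$ children, where
$c$ does not depend on $n$. The case $c=1$ is the chain of
\cite[Model 3]{YeNar05} with equal crossover probabilities.}

Let $p_3=\frac12(1-(1-2p)^3)$ be the crossover probability of three
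channels in cascade. Consider the conditions
\begin{equation}
\frac{\alpha(\beta)}{1-\alpha(\beta)}<
\Big(\frac p{1-p}\Big)^{\frac{c+3}{c+4}} \label{c1}
\end{equation}
and
\begin{equation}
\alpha(\beta)<p_3,\qquad D(\alpha(\beta)\|p_3)>(c+3)\beta. \label{c2}
\end{equation}
They hold at $\beta=0$ and become more restrictive as $\beta$ grows. So
they hold exactly for $\beta<\beta_0$, where $\beta_0=\beta_0(p,c)$
satisfies $0<\beta_0<\beta_{cr}$.

Let $\beta<\beta_0$ and $0<R<\Rsp(\beta)+\beta$. Choose
$\beta'\in(\beta,\beta_0)$ and an integer $S\geq2$ such that, with
$\delta=\beta'/S$,
\begin{equation}
R+4\delta\leq\Rsp(\beta')+\beta'. \label{margin}
\end{equation}
Put $\mu=(c+1)\beta'$, $M=\lceil2^{n\mu}\rceil$,
$\tau=\lceil n\delta\rceil$ and $\cK=\{1,\dots,\lceil2^{nR}\rceil\}$. For
$1\leq s\leq S$, let $a_s$ be the least nonnegative integer with
\begin{equation}
a_s\delta\geq R+\mu-\Rsp(s\delta)+\beta'-(s-1)\delta. \label{as}
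\end{equation}
The {\it level} of a noise sequence $\bz$ is the least $s\in\{1,\dots,S\}$
with $|\bz|\leq n\alpha(s\delta)$, and is $S$ if there is none. Let $\pi_s$
be the probability of level $s$, and $P_s$ the conditional pmf of the noise
given that level. For a vector $\ell=(\ell_u)$ of levels, indexed by the
children of a terminal, put $\pi(\ell)=\prod_u\pi_{\ell_u}$.

\noindent{\it (i) The first table}: Terminal 1 privately draws a row
$K\in\cK$ and a column $M_1\in\{1,\dots,M\}$, uniformly and independently.
It announces a $|\cK|\times M$ table $T_1$ with $T_1(K,M_1)=\bX_1$, whose
other entries are independent and uniform on $\{0,1\}^n$.

The terminals with children now take turns, parents before children. When
its turn comes, terminal $v$ has announced a table $T_v$, and has placed
$\bX_v$ in it at a private position, called {\it its position}. The turn
consists of steps (ii) and (iii).

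\noindent{\it (ii) SW data compression with hidden acknowledgments}: This
step has $S$ stages, made up of {\it slots} of $\tau$ bits. In stage $s$,
terminal $v$ first has $\max_ia_i$ slots, and then each of its children has
$S-s$ slots. Beforehand, $v$ announces independent uniform {\it labels}
$L_j(k,m)\in\{0,1\}^\tau$, one for each slot $j$ and each position $(k,m)$.
A slot is either {\it genuine}, carrying a label as specified below, or a
{\it dummy}, carrying fresh uniform bits. Stage $s$ runs as follows.

$\bullet$ Terminal $v$ keeps a count of its own genuine slots and of the
slots it has accepted from its children. If some child has not yet been
accepted, $v$ sends the labels of its position until the count is at least
$a_s$. Its other slots are dummies.

$\bullet$ Each child $u$ that has not yet decided looks for a position
$(k,m)$ with
\[
|T_v(k,m)\oplus\bX_u|\leq n\alpha(s\delta)
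\]
whose labels agree with at least $a_s$ of the slots up to the end of $v$'s
part of this stage. If there is one, $u$ decides on the first such position
and sends its labels in this stage. All other slots of $u$ are dummies.

$\bullet$ If a child has not yet been accepted, and all its $S-s$ slots in
this stage carry the labels of $v$'s position, then $v$ silently accepts
the child and these slots.

Every child is accepted by stage $S$. A child that is still undecided
then decides on $(1,1)$.

\noindent{\it (iii) Passing on the table}: Let $G_j$ be the content of
slot $j$. Let $\cG(\ell)$ be the set of slots that are genuine when each
child $u$ both decides and is accepted in stage $\ell_u$; this set depends
only on $\ell$. Define
\begin{equation}
\omega_k(m,\ell)=\frac{\pi(\ell)}M\prod_{j\in\cG(\ell)}
2^\tau\,{\bf 1}\{L_j(k,m)=G_j\}. \label{omega}
\end{equation}
Terminal $v$ announces a list of pairs $(m(k),\ell(k))$, $k\in\cK$. For its
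own row it gives its own column and the stages at which it accepted its
children. For every other row $k$ it draws the pair independently, with
probability proportional to $\omega_k$. (A fixed pair is used if $\omega_k$
vanishes identically.)

Each child $u$ then announces a table $T_u$. It places $\bX_u$ in the row
on which it has decided, in a private uniform column $M_u$. Every other
entry $T_u(k,m)$ is $T_v(k,m(k))$ plus an independent noise sequence with
pmf $P_{\ell_u(k)}$.

\noindent{\it (iv) SK construction}: Each terminal $u\neq1$ takes as $K_u$
the row on which it has decided. Terminal 1 obtains $K_1$ from $K$ by a
maximal coupling of the conditional pmf of $K$ given $\bF$ with the uniform
pmf on $\cK$.

\noindent{\it (v) SK criteria}: These keys meet the bound (\ref{all}).

{\bf Theorem 3}: For Model B with $\beta<\beta_0(p,c)$,
\[
C_{SK}=\Rsp(\beta)+\beta ,
\]
and the construction above achieves every smaller positive rate with
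perfect secrecy.

{\it Remark}: The tables exhibit one plausible history of the whole network
for each value of the key. Each history has its own worst edge, so the true
one does not stand out. The columns supply the secrecy spent on
acknowledgments, and the noise on each edge renews them. As an example, take
$p=0.11$ and $\beta=0.01$, for which (\ref{c1}) and (\ref{c2}) hold with
$c=1$. To three places, the SK-capacity is $0.500$ for a fixed tree,
$0.394$ for the star and $0.404$ for the chain.

\section{Proofs of Theorems 1--3}
We write $P(\cdot)$ and $P(\cdot|\cdot)$ for the pmfs induced by a
protocol. In particular, $P(k|f)=\Pr(K_1=k|\bF=f)$. Conditional pmfs given
null events are defined arbitrarily.

{\bf Lemma 2}: For protocols achieving a rate $R>r$,
\[
\Pr\big(P(K_1|\bF)\leq2^{-nr}\big)\rightarrow1 .
\]

{\bf Proof}: Let $Y=\log(|\cK|P(K_1|\bF))$. By Definition 1 and Fano's
inequality, $E[Y]=\log|\cK|-H(K_1|\bF)=o(n)$. Also $\Pr(Y<-a)\leq2^{-a}$
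for $a\geq0$, so $E[(-Y)^+]<2$. Hence $E[Y^+]=o(n)$, and Markov's
inequality gives the claim. \hfill$\blacksquare$

Next, fix a terminal $v$ and a child $u$. The {\it branch} of $u$ consists
of $u$ and its descendants. Let ${\cal J}_u$ be the set of indices of the
transmissions made from this branch. For a transcript $f$, define
\begin{align*}
b_u(\by,f)&=E\Big[\prod_{j\in{\cal J}_u}
 \kappa_j(f_j|\bX_{i(j)},f^{j-1})\,\Big|\,\bX_u=\by\Big],\\
Z_u(\bx,f)&=\sum_{\by}W(\by|\bx)\,b_u(\by,f),\\
q_u(f)&=\prod_{j\in{\cal J}_u}P(f_j|f^{j-1}),
\end{align*}
where the expectation is over the source, with $f$ held fixed.

Given $\bX_v=\bx$, the observations inside and outside the branch are
independent. So the conditional probability of any initial segment of $f$
is the product of two factors: the corresponding truncation of $Z_u$, and
a factor formed from the transmissions outside the branch. Taking ratios of
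successive segments, we get, whenever $\Pr(\bX_v=\bx,\bF=f)>0$,
\begin{equation}
Z_u(\bx,f)=\prod_{j\in{\cal J}_u}P(f_j|\bX_v=\bx,f^{j-1}). \label{tel}
\end{equation}
Since terminal 1 lies outside the branch, the same factorization shows that
$(\bX_u,K_u)$ is independent of $K_1$ given $(\bX_v,\bF)=(\bx,f)$, with
conditional pmf
\begin{equation}
\frac{W(\by|\bx)\,b_u(\by,f)\,\psi_u(k|\by,f)}{Z_u(\bx,f)}. \label{post}
\end{equation}
Further, for every $\by$,
\begin{equation}
\sum_{f:P(f)>0}\frac{P(f)}{q_u(f)}\,b_u(\by,f)\leq1. \label{one}
\end{equation}
To see this, fix the observations in the branch. The summand then becomes a
product of one conditional pmf for each $f_j$ given $f^{j-1}$.

Put $J_u(\bx,f)=\log(Z_u(\bx,f)/q_u(f))$ and $J_u=J_u(\bX_v,\bF)$. This is
the evidence about $\bX_v$ supplied by the branch of $u$. The next lemma
says that only $O(n)$ branches supply much evidence, of either sign,
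however many branches there are.

{\bf Lemma 3}: For every terminal $v$ and every $\sigma\geq3$,
\[
\sum_u\Pr(J_u<-\sigma)\leq n2^{1-\sigma},\qquad
\sum_u\Pr(|J_u|>3)\leq n,
\]
where the sums are over the children of $v$.

{\bf Proof}: By (\ref{tel}),
$E[J_u]=\sum_{j\in{\cal J}_u}I(\bX_v\wedge F_j|F^{j-1})$. The sets
${\cal J}_u$ are disjoint, so
\[
\sum_uE[J_u]\leq I(\bX_v\wedge\bF)\leq n.
\]
Again by (\ref{tel}), $2^{-J_u}$ is the product over $j\in{\cal J}_u$ of the
ratios $P(F_j|F^{j-1})/P(F_j|\bX_v,F^{j-1})$. Each ratio has conditional
mean at most 1 given $(\bX_v,F^{j-1})$, so $E[2^{-J_u}]\leq1$. Let
$\phi(a)=2^{-a}-1+a\ln2$. It follows that $\sum_uE[\phi(J_u)]\leq n$. The
function $\phi$ is convex with minimum $\phi(0)=0$. It satisfies
$\phi(3)>1$, and $\phi(-\sigma)\geq2^{\sigma-1}$ for $\sigma\geq3$.
Markov's inequality completes the proof. \hfill$\blacksquare$

{\bf Proof of Theorem 1}: By continuity we may assume $t<\nu$. Let $R$ be
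achievable, and let $r<R$ and $\eta>0$. Put $w=\lfloor n\alpha(t)\rfloor$,
$\sigma=n((t-\gamma)^++\eta)$, and
\[
\theta=\Pr(|\bV_u|=w)=2^{-nt+o(n)}.
\]
For a child $u$ of a terminal $v\in A$, let ${\cal E}_u$ be the event
\[
|\bV_u|=w,\ \ J_u\geq-\sigma,\ \ K_u=K_1,\ \ P(K_1|\bF)\leq2^{-nr}.
\]
On ${\cal E}_u$ we have $W(\bX_u|\bX_v)=\theta/\binom nw$ and
$Z_u\geq2^{-\sigma}q_u$. Insert these in (\ref{post}), and sum over all
values of $\bX_v$. This gives
\begin{align}
\Pr({\cal E}_u)&\leq\frac{\theta\,2^{\sigma}}{\binom nw}
\sum_{f,k,\by}2^{-nr}P(f)\,\frac{b_u(\by,f)\psi_u(k|\by,f)}{q_u(f)}
\nonumber\\
&\leq\frac{\theta\,2^{\sigma+n-nr}}{\binom nw}, \label{Eu}
\end{align}
where the last step uses (\ref{one}).

Let $\Gamma$ be the number of the $N$ children with $|\bV_u|=w$. It is
binomial with mean $N\theta\rightarrow\infty$. By this and Lemma 2, with
probability tending to 1 we have $\Gamma\geq N\theta/2$, all keys agree,
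and $P(K_1|\bF)\leq2^{-nr}$. In that case at least $N\theta/2$ children
satisfy either $J_u<-\sigma$ or ${\cal E}_u$. By Markov's inequality,
Lemma 3 and (\ref{Eu}),
\[
1-o(1)\leq\frac{4n|A|2^{-\sigma}}{N\theta}
+\frac{2^{1+\sigma+n-nr}}{\binom nw}.
\]
The first term on the right is at most $2^{-n\eta+o(n)}$. The second
therefore cannot tend to zero, which requires
$r\leq\Rsp(t)+(t-\gamma)^++\eta$. Let $\eta\downarrow0$ and $r\uparrow R$.
\hfill$\blacksquare$

{\bf Proof of Theorem 2}: In the linear construction, $\bF$ is equivalent
to $\bP\bX_1^t$ together with the syndromes of the noise sequences. Since
$\bX_1$ is uniform and independent of the noise, its column $K_1$ is uniform
and independent of $\bF$. The keys disagree with probability at most $dP_e$.
For (a), use Lemma 1(a) with $t\downarrow\beta$. For (b), use Lemma 1(b)
with $\beta/B<\delta<\frac12$ and
$0<R<\min\{1-h_b(\delta),\delta B-\beta\}$. The upper bound in (a) is
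Theorem 1 with $A=\{1\}$ and $\nu=\gamma=t=\beta$.

It remains to show that $C_{SK}=0$ for $\beta\geq B/2$. Let $R$ be
achievable, and let $r<R$ and $0<\delta<\frac12$. Let ${\cal O}$ be the
event that, for every $\bx'$ with $0<|\bx'\oplus\bX_1|\leq n\delta$, at
least $n^3$ leaves $u$ satisfy
\[
W(\bX_u|\bx')\geq W(\bX_u|\bX_1).
\]
If $|\bx'\oplus\bX_1|=i$, this inequality holds when $\bV_u$ has at least
$i/2$ ones on the support of $\bx'\oplus\bX_1$. That has probability at
least $\sqrt p\,2^{-iB}/(i+1)$, independently for the different leaves.
Since $\delta B<\beta$, the expected number of such leaves is exponentially
large. The Chernoff bound, with a union bound over the at most $2^n$ values
of $\bx'\oplus\bX_1$, gives $\Pr({\cal O})\rightarrow1$.

Call a pair $(\bx,k)$ {\it good} for $f$ if $\Pr(\bX_1=\bx,\bF=f)>0$, at
most $n^2$ leaves have $|J_u(\bx,f)|>3$, and
\[
\Pr({\cal O},\,K_2=\cdots=K_d=k\,|\,\bX_1=\bx,\bF=f)\geq\tfrac23 .
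\]
Given $(\bX_1,\bF)$, the pairs $(\bX_u,K_u)$, $u\geq2$, are independent of
each other and of $K_1$. By Lemma 3 and Markov's inequality, $(\bX_1,K_1)$
is thus good for $\bF$ with probability tending to 1.

We claim that for large $n$, if $(\bx,k)$ and $(\bx',k')$ are good for the
same $f$ and $k\neq k'$, then $|\bx\oplus\bx'|>n\delta$. Clearly
$\bx\neq\bx'$. Suppose that $0<|\bx\oplus\bx'|\leq n\delta$. Let $U$ be the
set of leaves for which $|J_u(\bx,f)|$ and $|J_u(\bx',f)|$ are both at most
3, and let
\[
e_u=\Pr\big(W(\bX_u|\bx')\geq W(\bX_u|\bx),\,K_u=k\,\big|\,\bx,f\big).
\]
Since $(\bx,k)$ is good and at most $2n^2$ leaves lie outside $U$, we have
$\sum_{u\in U}e_u\geq\frac23(n^3-2n^2)$. For $u\in U$ we have
$Z_u(\bx',f)\leq64Z_u(\bx,f)$, so (\ref{post}) gives
$\Pr(K_u=k|\bx',f)\geq e_u/64$. By conditional independence, the probability
given $(\bx',f)$ that no leaf has the key $k$ is at most
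$\exp(-\sum_{u\in U}e_u/64)<\frac23$. This contradicts the goodness of
$(\bx',k')$, and proves the claim.

By Lemma 1(c), at most $2^{n(1-2\delta)+o(n)}$ key values occur in the pairs
good for any one $f$. Lemma 2 now yields
$1-o(1)\leq2^{n(1-2\delta-r)+o(n)}$, so that $r\leq1-2\delta$. Letting
$\delta\uparrow\frac12$ and $r\uparrow R$ gives $R=0$. \hfill$\blacksquare$

{\bf Proof of Theorem 3}: The upper bound is (\ref{all}). To analyze the
construction, we compare it with an {\it ideal process}. In this process,
each child $u$ decides on the position of its parent, and is accepted,
exactly in stage $\ell_u$, where $\ell_u$ is the level of $\bV_u$. All other
rules are unchanged. In particular, the position of every terminal $v$ is
$(K,M_v)$. The number of slots in a turn is bounded independently of $n$,
and so are the constants implied by $O(\cdot)$ below. The Chernoff bound and
the usual lower bound on binomial probabilities give, for $1\leq s\leq S$
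and large $n$,
\begin{equation}
\Pr(\ell_u\geq s)\leq2^{-n(s-1)\delta},\qquad \pi_s\geq2^{-n\beta'}.
\label{lev}
\end{equation}
Steps 1--3 concern the ideal process.

{\it Step 1: Only the slots convey information about $K$.} We show by
induction that the following holds between turns, conditionally on $K$ and
on all transmissions so far. The columns $M_v$ of the terminals that have
announced a table but have not had a turn are uniform. The noise sequences
of the terminals that have not announced a table have their prior pmf. All
these rvs are independent.

This holds after step (i), and $T_1$ is independent of $K$. Consider the turn
of $v$. The labels are independent of everything earlier. The slots depend
only on the labels, $K$, $M_v$, the level vector $\ell$ of the children, and
fresh randomness. Let $Q$ be the uniform pmf on the contents ${\bf G}$ of all
the slots. Given $K=k$, the past and the labels, the joint pmf of
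$(M_v,\ell,{\bf G})$ is
\begin{equation}
Q({\bf G})\,\omega_k(m,\ell). \label{joint}
\end{equation}
So, given also ${\bf G}$, the true pair $(M_v,\ell)$ has pmf proportional to
$\omega_k$. This is the pmf from which row $k$ of the list is drawn when
$K\neq k$. The list is therefore conditionally independent of $K$, given the
earlier transmissions.

Given $K=k$ and all transmissions up to and including the list, the noise
sequences of the children are independent with pmfs $P_{\ell_u(k)}$, because
only their levels have been used. Also $\bX_v=T_v(k,m(k))$. Thus $\bX_u$ has
the same conditional pmf as every other entry in row $k$ of $T_u$. It follows
that the new tables are conditionally independent of $K$, and that their
columns $M_u$ remain independent and uniform. The other rvs in the induction
hypothesis have not been used. This completes the induction.

{\it Step 2: The slots convey little.} By (\ref{joint}), the pmf of ${\bf G}$
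given $K$, the past and the labels is $Q\Lambda$, where
$\Lambda=\sum_{m,\ell}\omega_K(m,\ell)$. The conditional mutual information
of $K$ and ${\bf G}$ is at most the expected divergence of $Q\Lambda$ from
$Q$. This in turn is at most $(\log e)E[(\Lambda-1)^2]$, where the
expectation is over the labels and an independent ${\bf G}$ with pmf $Q$.

For fixed ${\bf G}$ and $\ell$, the products in (\ref{omega}) for
$m=1,\dots,M$ are independent, with mean 1 and second moment
$2^{\tau|\cG(\ell)|}$. By Minkowski's inequality,
\begin{equation}
E[(\Lambda-1)^2]\leq S^{2c}\max_\ell
\frac{\pi(\ell)^2\,2^{\tau|\cG(\ell)|}}M . \label{chi}
\end{equation}
We show that the maximum is $O(2^{-n\beta'})$. If $\cG(\ell)$ contains no
slot of $v$, then $\delta|\cG(\ell)|\leq c\beta'=\mu-\beta'$, which suffices.

Otherwise, let $s$ be the last stage in which $v$ has a genuine slot. Then
$a_s\geq1$, and some child has level at least $s$, so that
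$\pi(\ell)\leq2^{-n(s-1)\delta}$. After the slots of $v$ in stage $s$ there
have been exactly $a_s$ genuine slots, and each child adds at most $S-s$
more. By the minimality of $a_s$ in (\ref{as}), the exponent of the ratio in
(\ref{chi}) is at most
\begin{align}
&a_s\delta+c(\beta'-s\delta)-\mu-2(s-1)\delta\nonumber\\
&\quad\leq R+4\delta+(c+1)\beta'-\big[\Rsp(s\delta)+(c+3)s\delta\big].
\label{expo}
\end{align}
The derivative of $1-h_b(\alpha)+(c+3)D(\alpha\|p)$ with respect to $\alpha$
is
\[
(c+4)\log\frac\alpha{1-\alpha}+(c+3)\log\frac{1-p}p .
\]
It is negative on $[p,\alpha(\beta')]$, since $\beta'$ satisfies (\ref{c1}).
So the bracket in (\ref{expo}) is at least $\Rsp(\beta')+(c+3)\beta'$. By
(\ref{margin}), the right side of (\ref{expo}) is at most $-\beta'$.

By Step 1 and the chain rule, summing over the turns,
\begin{equation}
I(K\wedge\bF)=O(d\,2^{-n\beta'}). \label{leak}
\end{equation}

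{\it Step 3: The ideal decisions are the actual ones.} Run the protocol and
the ideal process with the same randomness. They coincide unless, in the
ideal process, one of the following occurs for some terminal $v$ and child
$u$:

(E1) $|\bV_u|>n\alpha(\beta')$;

(E2) in a stage $s<\ell_u$, the dummy slots of $u$ all equal the labels of
$(K,M_v)$;

(E3) in a stage $s\leq\ell_u$, a position other than $(K,M_v)$ passes the
test of $u$.

\noindent Indeed, outside (E1), the position $(K,M_v)$ fails the test before
stage $\ell_u$ and passes it in that stage.

The probability of (E1) is at most $2^{-n\beta'}$. By (\ref{lev}), that of
(E2) is at most
\[
\sum_{s<S}2^{-ns\delta}\,2^{-\tau(S-s)}\leq S\,2^{-n\beta'}.
\]

For (E3), consider first a position $(k,m)$ with $k\neq K$. The entry
$T_v(k,m)$ is the sum of an entry in row $k$ of $T_1$ and of simulated noise
sequences. In the ideal process, the observations, labels, slots, lists and
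simulated noise sequences are jointly independent of that row of $T_1$. So
$T_v(k,m)$ is uniform and independent of all of them. It lies within distance
$n\alpha(s\delta)$ of $\bX_u$ with probability at most $2^{-n\Rsp(s\delta)}$.
The labels of $(k,m)$ are independent of the slots and the observations, so
they agree with at least $a_s$ slots with probability $O(2^{-\tau a_s})$. By
(\ref{lev}) and (\ref{as}), these positions contribute to stage $s$ a
probability of
\[
O\big(2^{-n[(s-1)\delta-R-\mu+\Rsp(s\delta)+a_s\delta]}\big)
=O(2^{-n\beta'}).
\]
If $v=1$, the same argument covers the other positions in row $K$.

If $v\neq1$ and $m\neq M_v$, then
\[
T_v(K,m)\oplus\bX_u=\bV'\oplus\bV_v\oplus\bV_u,
\]
where $\bV'$ is drawn from $P_{\ell_v}$. By (\ref{lev}), the joint pmf of
these three sequences is at most $2^{n\beta'}$ times that of three
independent noise sequences, whose sum has i.i.d. components with parameter
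$p_3$. So the probability that some such entry lies within distance
$n\alpha(\beta')$ of $\bX_u$ is at most
\[
M\,2^{n\beta'}\,2^{-nD(\alpha(\beta')\|p_3)}=O(2^{-n\beta'}),
\]
because $\beta'$ satisfies (\ref{c2}).

Summing over the edges, the protocol differs from the ideal process with
probability $O(d\,2^{-n\beta'})$.

{\it Step 4: Perfect secrecy.} Since $\beta'>\beta$, this probability and the
bound (\ref{leak}) are exponentially small. Hence, in the actual protocol,
$K_2=\cdots=K_d=K$ except with exponentially small probability. By Pinsker's
inequality and Step 3, the actual joint pmf of $(K,\bF)$ is exponentially
close, in variational distance, to the product of the uniform pmf and the
actual pmf of $\bF$. That distance equals $\Pr(K_1\neq K)$ under the coupling
in step (iv). Finally, by its definition, $K_1$ is exactly uniform given
every value of $\bF$. \hfill$\blacksquare$

\section{Discussion}
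The SK-capacity is not determined here for the star when
$\beta_{cr}\leq\beta<B/2$, nor for trees of bounded degree when
$\beta\geq\beta_0$. We have not tried to optimize $\beta_0$. For trees whose
internal vertices have about $2^{n\gamma}$ children, with
$0<\gamma<\beta\leq B$, Theorem 1 gives the intermediate bound
$\Rsp(\beta)+\beta-\gamma$; we do not know whether it is attained. Lastly,
the tables of Model B have size exponential in $n$, although polynomial in
$d$ for fixed $\beta$. It would be of interest to obtain the additional rate
$\beta$ with messages as short as syndromes.

\begin{thebibliography}{99}

\bibitem{AhlCsi93}
R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and
cryptography, Part I: Secret sharing,'' {\it IEEE Trans. Inform. Theory},
vol.~39, pp.~1121--1132, 1993.

\bibitem{CheGuo17}
X.~Chen, T.-Y.~Chen and D.~Guo, ``Capacity of Gaussian many-access
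channels,'' {\it IEEE Trans. Inform. Theory}, vol.~63, 2017.

\bibitem{ChoTan15}
T.-H.~Chou, V.~Y.~F.~Tan and S.~C.~Draper, ``The sender-excited secret key
agreement model: Capacity, reliability and secrecy exponents,''
{\it IEEE Trans. Inform. Theory}, vol.~61, 2015; arXiv:1107.4148.

\bibitem{CsiNar04}
I.~Csisz\'ar and P.~Narayan, ``Secrecy capacities for multiple terminals,''
{\it IEEE Trans. Inform. Theory}, vol.~50, pp.~3047--3061, 2004.

\bibitem{Eli55}
P.~Elias, ``Coding for noisy channels,'' {\it IRE Convention Record},
Part 4, pp.~37--46, 1955.

\bibitem{Gal68}
R.~G.~Gallager, {\it Information Theory and Reliable Communication}.
Wiley, New York, 1968.

\bibitem{HayTya16}
M.~Hayashi, H.~Tyagi and S.~Watanabe, ``Secret key agreement: General
capacity and second-order asymptotics,'' {\it IEEE Trans. Inform. Theory},
vol.~62, 2016; arXiv:1411.0735.

\bibitem{HouKra14}
J.~Hou and G.~Kramer, ``Effective secrecy: Reliability, confusion and
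stealth,'' {\it Proc. IEEE Int. Symp. Inform. Theory}, 2014.

\bibitem{JueSud06}
A.~Juels and M.~Sudan, ``A fuzzy vault scheme,'' {\it Designs, Codes and
Cryptography}, vol.~38, pp.~237--257, 2006.

\bibitem{Mau93}
U.~M.~Maurer, ``Secret key agreement by public discussion from common
information,'' {\it IEEE Trans. Inform. Theory}, vol.~39, pp.~733--742, 1993.

\bibitem{Mos06}
E.~Mossel, R.~O'Donnell, O.~Regev, J.~E.~Steif and B.~Sudakov,
``Non-interactive correlation distillation, inhomogeneous Markov chains, and
the reverse Bonami-Beckner inequality,'' {\it Israel J. Math.}, vol.~154,
pp.~299--336, 2006.

\bibitem{PatBha26}
M.~Pathegama and S.~Bhattacharya, ``Tightness of the partition bound for
multiterminal secret key capacity,'' arXiv:2611.29616, 2026.

\bibitem{Plo60}
M.~Plotkin, ``Binary codes with specified minimum distance,''
{\it IRE Trans. Inform. Theory}, vol.~6, pp.~445--450, 1960.

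\bibitem{SGB67}
C.~E.~Shannon, R.~G.~Gallager and E.~R.~Berlekamp, ``Lower bounds to error
probability for coding on discrete memoryless channels, I and II,''
{\it Information and Control}, vol.~10, 1967.

\bibitem{TyaWat15}
H.~Tyagi and S.~Watanabe, ``Converses for secret key agreement and secure
computing,'' {\it IEEE Trans. Inform. Theory}, vol.~61, 2015;
arXiv:1404.5715.

\bibitem{TyaWat17}
H.~Tyagi and S.~Watanabe, ``Universal multiparty data exchange and secret key
agreement,'' {\it IEEE Trans. Inform. Theory}, vol.~63, 2017;
arXiv:1605.01033.

\bibitem{Wyn74}
A.~D.~Wyner, ``Recent results in the Shannon theory,'' {\it IEEE Trans.
Inform. Theory}, vol.~20, pp.~2--10, 1974.

\bibitem{Wyn75}
A.~D.~Wyner, ``The common information of two dependent random variables,''
{\it IEEE Trans. Inform. Theory}, vol.~21, pp.~163--179, 1975.

\bibitem{YeNar05}
C.~Ye and P.~Narayan, ``Secret key and private key constructions for simple
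multiterminal source models,'' {\it Proc. IEEE Int. Symp. Inform. Theory},
Adelaide, 2005.

\bibitem{YeNar12}
C.~Ye and P.~Narayan, ``Secret key and private key constructions for simple
multiterminal source models,'' {\it IEEE Trans. Inform. Theory}, vol.~58,
2012; arXiv:1008.2122.

\end{thebibliography}
\end{document}
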